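# One Path at a Time: An Elementary Proof of the Additive Regret Bound for Draft-Tree Orchestration

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based speculative decoding selects the continuations to verify from estimated acceptance probabilities. The analysis of RECAP (Anonymous, 2026) bounds the cost of the estimation errors in one round, on a fixed candidate tree of depth $D$ with $n$ free nodes. If every edge estimate is accurate to $\varepsilon$, and both the true and the estimated probabilities leaving each node sum to at most one, then a tree that maximizes the estimated objective loses at most $\varepsilon(2n+D(D-1)/2)$ expected tokens. The original proof integrates the gradient of a signed polynomial and bounds that gradient by randomly rounding the whole tree. We replace this argument with an inequality about two products of numbers in $[0,1]$, whose induction step is a single chain of three inequalities. Summing it over nodes proves the bound and its sharper structure-dependent form, with the same assumptions and constants. The proof uses no calculus and no outside result.

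## 1 Introduction

Speculative decoding speeds up a language model by verifying several drafted tokens in one forward pass (Leviathan et al., 2023). When the drafts form a tree (Miao et al., 2024), the value of a node is the product of the acceptance probabilities on its root path. A decoder with a limited budget wants the most valuable nodes, but it can only rank them by products of estimates.

An error of $\varepsilon$ per edge can change such a product by almost $\varepsilon D$. Adding these worst cases over $n$ free nodes gives a loss of order $\varepsilon nD$. Anonymous (2026) showed that the order is at most $\varepsilon(n+D^2)$ when the true and the estimated probabilities leaving each node sum to at most one. However, their proof treats all edge probabilities as variables of one polynomial, and it needs interpolation, randomized rounding and a case analysis of gradients.

We show that the errors can be handled one path at a time. If a node of depth $d$ has true value $P$ and estimated value $Q$, and each edge error is at most $\varepsilon$, then

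$$|P-Q|\le\varepsilon\Big(1+(d-1)\frac{P+Q}{2}\Big).$$

A node therefore pays for its depth only in proportion to the probability of reaching it. After summation over nodes, the depth terms are averages over single paths, so they contribute at most $\varepsilon D(D-1)/2$ whatever the budget. Our contributions are as follows.

❶ ***Single-Path Inequality.*** We prove the inequality above by a short induction that involves neither a tree nor normalization.

❷ ***Simpler Proof at Full Strength.*** We deduce Theorems 3.1 and 3.2 of Anonymous (2026), as well as the variants in their appendix, under the original hypotheses.

❸ ***Length-Dependent Bound.*** For an exact maximizer of the estimated objective, the same inequality bounds the loss in terms of the expected committed lengths, without normalization.

## 2 Related Work

**Regret of Draft-Tree Selection.** Sequoia (Chen et al., 2024) and OPT-Tree (Wang et al., 2025) choose draft trees to maximize an expected acceptance length. Anonymous (2026, Appendix A.2) and Wang et al. (2026, Proposition 2) bound the loss from inexact estimates by cancelling the nodes that the optimal and selected trees share, and then adding the edge errors along each remaining path. This yields the order $\varepsilon nD$, and we begin with the same cancellation. The additive bound is due to Anonymous (2026, Appendix A.3), whose proof is the only earlier one we know. The idea of charging one unit to every node, plus a depth surcharge along one random path, is also theirs. By comparison, we apply this charge directly to the difference of two products, so that no gradient is needed.

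**Error Propagation Along Paths.** Beygelzimer et al. (2009, Lemma 2) prove $|P-Q|\le\sum_i|p_i-q_i|\prod_{j\ne i}\max\{p_j,q_j\}$. Jasinska-Kobus et al. (2020, Lemma 1) instead weight each edge error by the probability of the parent node. In the former bound the maxima need not sum to at most one over siblings, while the latter charges an error near the root in full to every descendant. Our bound involves only $P$ and $Q$, so it can use the normalization of both models. Its proof borrows the passage to ordered factors from Beygelzimer et al. (2009), and then uses the two-term cases of the Weierstrass product inequality and Chebyshev's sum inequality, both of which we verify in place.

## 3 The Proposed Analysis

**Problem Formulation.** We adopt the single-round model and the notation of Anonymous (2026).

**Definition 3.1.** *Let $\mathcal C$ be a finite tree with root $r$ and maximum depth $D$. Let $\mathcal T_R$ be a mandatory subtree that contains $r$, let $B\ge|\mathcal T_R|$ be the node budget, and put $n=B-|\mathcal T_R|$. A set of nodes $\mathcal T$ is feasible if it is prefix-closed, $\mathcal T_R\subseteq\mathcal T\subseteq\mathcal C$ and $|\mathcal T|\le B$. Each edge $e$ has a true probability $p_e\in[0,1]$ and an estimate $q_e\in[0,1]$. For a node $v$ of depth $d(v)$, let $w_p(v)$ and $w_q(v)$ be the products of the $p_e$ and of the $q_e$ along the path from $r$ to $v$. The expected committed length and its estimate are*

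$$J(\mathcal T)=1+\sum_{v\in\mathcal T\setminus\{r\}}w_p(v),\qquad \widehat J(\mathcal T)=1+\sum_{v\in\mathcal T\setminus\{r\}}w_q(v).$$

*Let $\mathcal T^\star$ and $\widehat{\mathcal T}$ be feasible trees that maximize $J$ and $\widehat J$, respectively.*

### 3.1 Proof Overview

The loss is at most the sum of $|w_p(v)-w_q(v)|$ over the nodes on which the two trees disagree. Lemma 3.1 splits each term into $\varepsilon$ and a depth surcharge weighted by the probability of reaching $v$. The surcharges add up to the expected reward of a walk down the tree, which cannot exceed the reward of the best path. Appendices A.1 and A.2 contain the complete proof.

### 3.2 Theoretical Results

**Lemma 3.1.** *Let $d\ge1$, and let $p_i,q_i\in[0,1]$ satisfy $|p_i-q_i|\le\varepsilon$ for $i=1,\dots,d$. Then $P=\prod_ip_i$ and $Q=\prod_iq_i$ satisfy*

$$|P-Q|\le\varepsilon\Big(1+(d-1)\frac{P+Q}{2}\Big).\tag{1}$$

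Summing this inequality gives the two theorems of Anonymous (2026), which keep their original numbers here.

**Theorem 3.1 (Anonymous, 2026).** *Suppose that $|p_e-q_e|\le\varepsilon$ for all edges $e$, and that $\sum_vp_{uv}\le1$ and $\sum_vq_{uv}\le1$ for all nodes $u$, where $v$ ranges over the children of $u$. Then*

$$0\le J(\mathcal T^\star)-J(\widehat{\mathcal T})\le\varepsilon\Big(2n+\frac{D(D-1)}2\Big).$$

**Theorem 3.2 (Anonymous, 2026).** *Put $\Delta=\mathcal T^\star\triangle\widehat{\mathcal T}$, $m=|\Delta|$ and $K_\Delta=\max_\pi\sum_{v\in\Delta\cap\pi}(d(v)-1)$, with the maximum taken over the root-to-leaf paths $\pi$ of $\mathcal T^\star\cup\widehat{\mathcal T}$. With the hypotheses of Theorem 3.1,*

$$0\le J(\mathcal T^\star)-J(\widehat{\mathcal T})\le\varepsilon\,(m+K_\Delta).$$

**Remark 3.1.** *The appendix of Anonymous (2026) adds bounds in terms of the number of disagreements on a path, and an extension to approximate maximizers. Appendix A.3 recovers these as well.*

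Since Lemma 3.1 keeps the path probabilities, it also gives a bound that is linear in $D$ when the expected committed lengths are bounded.

**Corollary 3.1.** *If $|p_e-q_e|\le\varepsilon$ for all edges $e$, then, with no normalization assumption,*

$$J(\mathcal T^\star)-J(\widehat{\mathcal T})\le\varepsilon\Big(m+(D-1)\big(J(\mathcal T^\star)+\widehat J(\widehat{\mathcal T})-2\big)\Big).$$

## 4 Comparison with the Original Proof

Both proofs start by cancelling shared nodes and end by bounding $m$ and $K_\Delta$. Table 1 lists the steps in between.

Table 1: The steps on which the two proofs differ.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Compare $p$ with $q$ | Integrate the gradient of a signed polynomial along a segment in a product of simplices | Induct on the number of factors |
| Separate budget from depth | Round independently at every node, use multi-affinity to exchange gradient and expectation, apply Jensen's inequality, and evaluate the rounded gradients in three cases | Use $(1-\mu)(1-M)\ge0$ within that induction |
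| Bound the depth terms | Follow the path selected by the rounding | Follow a walk under $p$ or $q$ |

**Obs. ❶** *The hypotheses are used separately.* The error bound enters only through Lemma 3.1, normalization only through the walk, and the optimality of $\widehat{\mathcal T}$ only through the cancellation.

**Obs. ❷** *The mean in Eq. 1 is forced.* Suppose that it could be replaced by $\lambda P+(1-\lambda)Q$ for a fixed $\lambda$. For $d=2$, $p_i=1$ and $q_i=1-\varepsilon$ with $0<\varepsilon\le 1$, the inequality becomes $(1-\lambda)(2-\varepsilon)\le1$. Letting $\varepsilon\to0$ gives $\lambda\ge1/2$, and exchanging $p$ and $q$ gives $\lambda\le1/2$. This is why the induction expands the difference of products symmetrically.

## 5 Conclusion

The additive regret bound of RECAP follows from one inequality for two products, together with the fact that an average is at most a maximum. This gives the bound and its refinements with their original hypotheses and constants, without interpolation, gradients or rounding.

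# Appendix

## A Proofs for the Proposed Analysis

### A.1 The Single-Path Bound

**Proof of Lemma 3.1.** By symmetry it suffices to bound $P-Q$. Replacing each $q_i$ by $\min\{p_i,q_i\}$ preserves the hypothesis and can only lower $Q$, which makes the claim harder. So assume $q_i\le p_i$ for all $i$.

The case $d=1$ is the hypothesis. To pass from $d$ to $d+1$, write $a=p_{d+1}$ and $b=q_{d+1}$, and put $\mu=\frac{a+b}2$ and $M=\frac{P+Q}2$. Then

$$
\begin{aligned}
Pa-Qb&=\mu(P-Q)+M(a-b)\\
&\le\varepsilon\big(\mu+M+(d-1)\mu M\big)&&\text{by induction and }a-b\le\varepsilon,\\
&\le\varepsilon\,(1+d\,\mu M)&&\text{as }(1-\mu)(1-M)\ge0,\\
&\le\varepsilon\Big(1+d\,\frac{Pa+Qb}2\Big)&&\text{as }\frac{Pa+Qb}2-\mu M=\frac{(P-Q)(a-b)}4\ge0.\qquad\square
\end{aligned}
$$

### A.2 The Additive Bound

**Proof of Theorems 3.1 and 3.2.** The loss is nonnegative because $\mathcal T^\star$ maximizes $J$. For the upper bound, add $\widehat J(\widehat{\mathcal T})-\widehat J(\mathcal T^\star)\ge0$ to the loss and cancel the nodes common to both trees, which include the root. Lemma 3.1 then gives

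$$J(\mathcal T^\star)-J(\widehat{\mathcal T})\le\sum_{v\in\Delta}|w_p(v)-w_q(v)|\le\varepsilon\Big(m+\sum_{v\in\Delta}(d(v)-1)\frac{w_p(v)+w_q(v)}2\Big).\tag{2}$$

Walk down $\mathcal T^\star\cup\widehat{\mathcal T}$ from the root, moving from $u$ to its child $v$ with probability $p_{uv}$ and stopping with the remaining probability. This is possible because $\sum_vp_{uv}\le1$. Collect the reward $d(v)-1\ge0$ at each visited node $v\in\Delta$. The walk visits $v$ with probability $w_p(v)$, and it stays on one root-to-leaf path, so its expected reward satisfies

$$\sum_{v\in\Delta}(d(v)-1)\,w_p(v)\le K_\Delta.$$

The same holds for $q$. Hence the right side of Eq. 2 is at most $\varepsilon(m+K_\Delta)$, which proves Theorem 3.2.

Each tree consists of $\mathcal T_R$ and at most $n$ other nodes, so $m\le2n$. A path has at most one node of each depth, so $K_\Delta\le\sum_{j=1}^D(j-1)=D(D-1)/2$. This proves Theorem 3.1. $\square$

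### A.3 Variants and Scope

This subsection is not needed for the two theorems. Its first three paragraphs recover the remaining bounds of Anonymous (2026).

**Approximate maximizers.** Suppose that $\widehat{\mathcal T}$ is feasible and maximizes $\widehat J$ only to within $\eta$. Then $\widehat J(\widehat{\mathcal T})-\widehat J(\mathcal T^\star)\ge-\eta$. Consequently, Eq. 2 and both theorems hold with $\eta$ added to the upper bounds.

**Disagreements per path.** Keep the hypotheses of Theorem 3.1, and put $h=\max_\pi|\Delta\cap\pi|$ and $s=\min\{n,D\}$. By prefix closure, a path $\pi$ lies entirely in whichever of the two trees contains its leaf. That tree has at most $n$ nodes in $\Delta$, so $h\le s$. Since the nodes of a path have distinct depths, $K_\Delta\le\sum_{j=1}^h(D-j)\le\sum_{j=1}^s(D-j)$. Therefore

$$J(\mathcal T^\star)-J(\widehat{\mathcal T})\le\varepsilon\Big(m+\frac{h(2D-h-1)}2\Big)\le\varepsilon\Big(2n+\frac{s(2D-s-1)}2\Big),$$

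again with $\eta$ added for an approximate maximizer. The same walk with unit rewards gives $J(\mathcal T^\star)-J(\widehat{\mathcal T})\le\sum_{v\in\Delta}w_p(v)\le h$ for every feasible $\widehat{\mathcal T}$.

**No normalization.** Eq. 2 does not use normalization. Bounding $w_p$ and $w_q$ by one in it gives the loss bound $\varepsilon mD\le2\varepsilon nD$.

**Proof of Corollary 3.1.** Every node of $\Delta$ is a non-root node of one of the two trees, so

$$\sum_{v\in\Delta}w_p(v)\le\big(J(\mathcal T^\star)-1\big)+\big(J(\widehat{\mathcal T})-1\big)\le2\big(J(\mathcal T^\star)-1\big).$$

Likewise, $\sum_{v\in\Delta}w_q(v)\le2\big(\widehat J(\widehat{\mathcal T})-1\big)$. For $D\ge1$, substituting these bounds and $d(v)-1\le D-1$ into Eq. 2 gives the claim. For $D=0$, both sides of the claim are zero. $\square$
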